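# The price of inferring hidden variables in PAC-Bayes classification

Claude

*Autonomous unpublished manuscript*

**Abstract** A classifier built on a stochastic feature mapping samples its hidden variable after seeing the input. The PAC-Bayes bound known for such classifiers is proved for a hidden variable sampled independently of the input. We ask what the conditioning costs. When the distribution of the hidden variable is learned and then conditioned by Bayes' rule, we show that the generalization gap is of order $\sqrt{\chi\,\mathrm{KL}/m}$, where $\chi-1$ is the chi-squared information between the input and the hidden variable. The likelihood may be unbounded and misspecified. A lower bound shows that $\chi$ is the right coefficient for every generative model, once independent bits are appended to it. The upper bound comes from a PAC-Bayes analogue of Wald's identity: a classifier that keeps drawing from the posterior pays the divergence multiplied by the expected time at which its prediction last changes. This time need not be bounded, and need not be a stopping time. For stopping times we also obtain a fully empirical bound and a fast rate.

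**Keywords** Stochastic feature mapping · PAC-Bayes generalization bound · Chi-squared information · Sequential sampling

## 1 Introduction

Generative models explain an input $\mathbf x$ through a hidden variable $\mathbf h$, and that explanation is often useful for predicting a label. Li et al. (2015) turn it into a stochastic feature $\phi(\mathbf x,\mathbf h)$ and apply a random linear classifier $f$ to it. They train the classifier and the generative model together by minimizing a PAC-Bayes bound (McAllester 1999) with complexity term

$$\alpha\,\mathrm{KL}(Q(f)\,\|\,P(f))+\mathrm E_{\mathbf x}\,\mathrm{KL}(Q(\mathbf h\mid\mathbf x)\,\|\,P(\mathbf h\mid\mathbf x)).\tag{1}$$

The coefficient $\alpha$ counts the classifiers drawn: one for the risk, and two for the joint error and the disagreement. The hidden variable has coefficient one.

In the risks to which this bound applies (their Eqs. 7 and 8), $\mathbf h$ comes from a marginal $Q(\mathbf h)$ and is independent of the example. In their algorithms it comes from $Q(\mathbf h\mid\mathbf x)$, by rejection sampling. The dependence on $\mathbf x$ is what makes the feature informative, so it is natural to ask: *what is the correct coefficient for a hidden variable that is inferred from the input?*

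We answer this for inference by Bayes' rule, $Q(\mathbf h\mid\mathbf x)\propto Q(\mathbf h)p(\mathbf x\mid\mathbf h)$. The loss on an example is then a ratio of two linear functions of $Q$, and the usual change of measure does not apply. The coefficient $\alpha$ and the rejection sampler together suggest a way forward, which is to count how many draws from $Q(\mathbf h)$ are needed for one draw from $Q(\mathbf h\mid\mathbf x)$. That count is random and unbounded, and it depends on both the input and the learned posterior. Our main task is to show that only its mean matters.

The contributions are as follows:

1. We prove a PAC-Bayes inequality for classifiers that revise their prediction as draws arrive. It implies that the coefficient of the divergence is, up to a constant, at most the expected time of the last revision (Theorems 1 and 2).
2. We deduce a bound for inferred hidden variables with coefficient $\chi$, and prove a matching lower bound (Theorems 3 and 5).
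3. For samplers that know when to stop, including rejection sampling, we give a bound computable from the training set and a bound with rate $1/m$ (Theorem 4 and Corollary 1).

Section 2 reviews related works. Section 3 expresses inference as sequential sampling, Sect. 4 gives the bounds, and Sect. 5 examines their tightness. Section 6 concludes. Proofs are collected in the Appendix, and notation in Table 1.

**Table 1** Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $z=(\mathbf x,y)$ | Example | $D$ | Unknown law of $z$ |
| $S$ | $m$ independent examples | $p(\mathbf x\mid\mathbf h)$ | Likelihood |
| $\mathrm{KL}_f$ | Divergence of $Q(f)$ from $P(f)$ | $\mathrm{KL}_h$ | Divergence of $Q(\mathbf h)$ from $P(\mathbf h)$ |
| $\ell_D,\ \ell_S$ | True and empirical risk | $\chi_D,\ \chi_S$ | True and empirical mean of $\chi_Q(\mathbf x)$ |
| $K$ | Settling time | $\tau$ | Stopping time |

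## 2 Related works

### 2.1 Bounds with hidden variables

Apart from Li et al. (2015), the closest setting is the mixture of experts of Akretche et al. (2024). They allow any gate whose probabilities vary by a factor of at most $e^\epsilon$ across inputs, and their bound multiplies the empirical risk by at least $e^{2\epsilon}$. We require the gate to come from Bayes' rule. In return, its variation is unrestricted and the empirical risk has coefficient one.

Bounds for stochastic encoders have been given in terms of Shannon information or description length (Vera et al. 2020; Kawaguchi et al. 2023; Sefidgaran et al. 2024). Section 5 shows that Shannon information cannot serve as the coefficient in our problem. Chi-squared information appears in Esposito et al. (2019) with a different role. There it measures the dependence of the learned hypothesis on the training set, for which we keep the KL divergence.

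### 2.2 Bounds with several posterior draws

A loss that uses $n$ draws can be handled with the product posterior, at cost $n\,\mathrm{KL}$ (Langford et al. 2001; Lacasse et al. 2006). Germain et al. (2006) let $n$ be random and pay its mean. This is the nearest precedent for Theorem 2, but their $n$ has a law fixed in advance and depends on neither the example nor the draws. Time-uniform bounds (Chugg et al. 2023) stop the stream of examples, which is a different problem. Li and Long (2026) certify adaptive inference procedures, but draw the procedure once from the posterior, so that the risk remains linear in $Q$. We know of no earlier bound in terms of the mean of an adaptive number of draws.

Several ingredients of our proofs are borrowed. The sampler of Sect. 3.3 is the Poisson functional representation (Maddison et al. 2014; Li and El Gamal 2018), and the estimate of its mean index is known (Li and Anantharam 2021). We use the Loomis–Whitney inequality much as its entropy form, Han's inequality, is used in priority encoding (Albanese et al. 1996). Our interpolation is modeled on the convexity inequality of Kahane (1985), and uses the stability of Gibbs distributions (McSherry and Talwar 2007). Burstein et al. (2026) also make one entropy budget pay for all scales, by a different method and for restricted isometries.

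## 3 Hidden variable inference as sequential sampling

The *problem* in this section is to describe the conditional classifier using only independent draws from $Q(\mathbf h)$. Our *method* is a race among those draws, with rules that do not depend on $Q$.

### 3.1 Formulation

Priors $P(f)$, $P(\mathbf h)$ and a nonnegative likelihood $p(\mathbf x\mid\mathbf h)$ are fixed before $S$ is seen. The learner chooses $Q(f)$ and $Q(\mathbf h)$. All functions are assumed measurable, and $D$ need not be related to the generative model. Put

$$q(\mathbf x)=\mathrm E_{Q(\mathbf h)}\,p(\mathbf x\mid\mathbf h),\qquad r(\mathbf x,\mathbf h)=\frac{p(\mathbf x\mid\mathbf h)}{q(\mathbf x)},\qquad Q(\mathbf h\mid\mathbf x)=r(\mathbf x,\mathbf h)\,Q(\mathbf h).\tag{2}$$

We consider posteriors for which $0<q(\mathbf x)<\infty$ on the training inputs and $D$-almost everywhere.

Given an example, draw $\mathbf h\sim Q(\mathbf h\mid\mathbf x)$ and, independently, $f_1,\dots,f_\alpha\sim Q(f)$. A loss $\ell(f_1,\dots,f_\alpha,\mathbf h,z)\in[0,1]$ is incurred. Its means over $D$ and over $S$ are $\ell_D(Q)$ and $\ell_S(Q)$. The conditional versions of the three risks of Li et al. (2015) are special cases:

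- the risk $R$, with $\alpha=1$ and loss $\mathrm I(f_1(\mathbf x,\mathbf h)\ne y)$;
- the joint error $e$, with $\alpha=2$ and loss $\mathrm I(f_1(\mathbf x,\mathbf h)\ne y)\,\mathrm I(f_2(\mathbf x,\mathbf h)\ne y)$;
- the disagreement $d$, with $\alpha=2$ and loss $\mathrm I(f_1(\mathbf x,\mathbf h)\ne f_2(\mathbf x,\mathbf h))$.

The quantity that will govern generalization is

$$\chi_Q(\mathbf x)=\mathrm E_{Q(\mathbf h)}\,r(\mathbf x,\mathbf h)^2=1+\chi^2\big(Q(\mathbf h\mid\mathbf x)\,\|\,Q(\mathbf h)\big).\tag{3}$$

Its means $\chi_D$ and $\chi_S$ act as effective numbers of hidden states. For instance, suppose that the likelihood depends on $\mathbf h$ only through a mixture index $j\le k$. Then $\chi_Q(\mathbf x)=\sum_jQ(j\mid\mathbf x)^2/Q(j)$. If each $Q(j)$ is the training average of $Q(j\mid\mathbf x)$, as at a fixed point of EM, then $\chi_S\le k$.

### 3.2 An illustrative example

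Let $\mathbf x$ be uniform on $\{1,\dots,M\}$ with $M=5m^2$, and let $y$ be an independent fair sign. Let $\mathbf h=(k,s)$ have a uniform prior on $\{1,\dots,M\}\times\{\pm1\}$. Take $p(\mathbf x\mid\mathbf h)=\mathrm I(\mathbf x=k)$ and the single classifier $f(\mathbf x,\mathbf h)=s$.

With probability at least $0.9$ the training inputs are distinct. In that case let $Q$ keep $k$ uniform, and set $s=y_i$ if $k=\mathbf x_i$ and $s=1$ otherwise. Both $\mathrm{KL}_h$ and the complexity term (1) equal $\ln2$, yet $R_S=0$ and $R_D=1/2$. The bound of Li et al. (2015) therefore does not extend to the conditional classifier. Equation (3) detects the memorization, since here $\chi_Q\equiv M$.

### 3.3 Exact inference by a race

Let $\mathbf h_1,\mathbf h_2,\dots$ be independent draws from $Q(\mathbf h)$. Let $t_1<t_2<\cdots$ be the points of an independent unit-rate Poisson process on $(0,\infty)$. After $n$ draws, the *leader* $J_n$ is the smallest $i\le n$ maximizing $p(\mathbf x\mid\mathbf h_i)/t_i$.

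**Lemma 1** *If $0<q(\mathbf x)<\infty$, there is almost surely an index $J$ such that $J_n=J$ for all $n\ge J$. Moreover, $\mathbf h_J\sim Q(\mathbf h\mid\mathbf x)$ and $\mathrm E[J-1]\le\chi_Q(\mathbf x)$.*

When the likelihood is unbounded, a later draw can always overtake the leader, so the sampler never knows that the race is over. We therefore need a bound that goes beyond stopping times.

## 4 Sequential classifiers and generalization bounds

The *problem* is now to bound a risk that depends on an unlimited number of draws. Our *method* is to charge each change of prediction according to the time at which it occurs.

### 4.1 A bound for sequential classifiers

Let $P$ be a prior and $Q$ a posterior on an arbitrary space. Let $\xi_1,\xi_2,\dots$ be independent draws from $Q$, and let $\omega$ be independent auxiliary randomness with a fixed law. A *sequential classifier* is described by its losses after each draw,

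$$\ell_n=\ell_n(\xi_1,\dots,\xi_n,\omega,z)\in[0,1],\qquad \ell_0=0.$$

These functions are fixed before $S$ is seen. We write $\mathrm E_D$ for expectation over the draws, $\omega$ and $z\sim D$. We write $\mathrm E_S$ when $z$ is instead uniform on $S$. Throughout, $\delta\in(0,1)$.

For $\lambda>0$, define

$$\psi_n(t)=\min\{e^{-\lambda n}t,\ e^{\lambda n}t\}.$$

This function discounts an increase of the loss at time $n$ and magnifies a decrease.

**Theorem 1** *Fix a sequential classifier, $\lambda>0$ and an integer $N\ge1$. With probability at least $1-\delta$ over $S$, every $Q$ satisfies*

$$\mathrm E_D\sum_{n=1}^N\psi_n(\ell_n-\ell_{n-1})\ \le\ \mathrm E_S\,\ell_N+\frac{\mathrm{KL}(Q\,\|\,P)+\ln(2/\delta)}{\lambda m}.$$

*If $\ell_n$ is nondecreasing in $n$, one may take $N=\infty$.*

The divergence appears once, however large $N$ is.

### 4.2 The coefficient of the hidden variable

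We now separate the two kinds of draws. The classifiers $f_1,\dots,f_\alpha\sim Q(f)$ are drawn once, and $\ell_n$ is a function of these, of $\mathbf h_1,\dots,\mathbf h_n\sim Q(\mathbf h)$, and of $(\omega,z)$. The *settling time* is

$$K=\min\{n\ge1:\ \ell_n=\ell_{n+1}=\cdots\}.$$

We consider posteriors for which $K$ is almost surely finite under both $\mathrm E_D$ and $\mathrm E_S$, and put $\ell_\infty=\ell_K$. For $T\ge1$, let

$$L(T)=\ln(16/\delta)+2\ln\log_2(8T).$$

**Theorem 2** *(a) Fix an integer $b\ge1$ and $\lambda\in\{1,\frac12,\frac14,\dots\}$, and put $U=\min\{1,\lambda(K-1)/b\}$. With probability at least $1-\delta$, every $Q$ satisfies*

$$|\mathrm E_D\ell_\infty-\mathrm E_S\ell_\infty|\le\lambda+6\,\mathrm E_DU+\mathrm E_SU+\frac{\alpha\mathrm{KL}_f+b\,\mathrm{KL}_h+\ln(4/\delta)}{\lambda m}.$$

*(b) With probability at least $1-\delta$, every $Q$ and every finite $T\ge\max\{1,\mathrm E_D[K-1],\mathrm E_S[K-1]\}$ satisfy*

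$$|\mathrm E_D\ell_\infty-\mathrm E_S\ell_\infty|\le9\sqrt{\frac{\alpha\mathrm{KL}_f+T\,\mathrm{KL}_h+L(T)}{m}}.$$

Applying this theorem to the race answers the question of Sect. 1.

**Theorem 3** *Fix a likelihood, priors and a loss as in Sect. 3.1. With probability at least $1-\delta$, every $Q$ with $\chi=\max\{\chi_D,\chi_S\}<\infty$ satisfies*

$$|\ell_D(Q)-\ell_S(Q)|\le9\sqrt{\frac{\alpha\mathrm{KL}_f+\chi\,\mathrm{KL}_h+L(\chi)}{m}}.$$

**Remarks** The standard argument gives less. Truncating after $n$ draws and using the product posterior leaves an error of order $T/n+\sqrt{n\mathrm{KL}/m}$, which optimizes to $(T\,\mathrm{KL}/m)^{1/3}$. Treating dyadic ranges of $n$ separately pays the divergence again in each range, and loses a factor that grows with the number of ranges. Theorem 1 avoids both losses.

For the race, Lemma 1 and Jensen's inequality allow $U$ in Theorem 2(a) to be replaced by $\min\{1,\lambda\chi_Q(\mathbf x)/b\}$. This version applies even if $\chi_D=\infty$. Its only unknown term is the mean of a bounded function that involves no label. Hoeffding's inequality estimates that mean from unlabeled examples not used to choose $Q$.

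### 4.3 Classifiers that know when to stop

Return to the notation of Sect. 4.1. Let $\tau\ge1$ be a stopping time for the draws, which may depend on $(\omega,z)$. Let the final loss $\ell\in[0,1]$ be determined at time $\tau$, with $\ell=0$ if $\tau=\infty$.

**Theorem 4** *Fix $\lambda>0$ and put $C=\mathrm{KL}(Q\,\|\,P)+\ln(2/\delta)$. Each of the following holds with probability at least $1-\delta$, for all $Q$ at once:*

$$\mathrm E_D[e^{-\lambda\tau}\ell]\le\mathrm E_S\,\ell+\frac{C}{\lambda m},\tag{4}$$

$$\mathrm E_D\,\ell\le\mathrm E_S\,\ell+2(e^\lambda-1)\,\mathrm E_S\tau+\frac{2C}{\lambda m}.\tag{5}$$

Inequality (5) uses the running time on the training set only. For small $\lambda$, its last two terms balance at about $4\sqrt{C\,\mathrm E_S\tau/m}$.

Now suppose that $p(\mathbf x\mid\mathbf h)\le\bar p(\mathbf x)<\infty$ for a fixed function $\bar p$. Put $\kappa(\mathbf x)=\bar p(\mathbf x)/q(\mathbf x)$, and let $\kappa_S$ be its training mean. This is the average number of proposals made by rejection sampling.

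**Corollary 1** *Fix $\lambda>0$ and an integer $b\ge1$, and put $C_b=\alpha\mathrm{KL}_f+b\,\mathrm{KL}_h+\ln(2/\delta)$. With probability at least $1-\delta$, every $Q$ satisfies*

$$\ell_D(Q)\le\ell_S(Q)+2(e^\lambda-1)\Big(1+\frac{\kappa_S}{b}\Big)+\frac{2C_b}{\lambda m}.$$

*Also, with probability at least $1-\delta$, every $Q$ for which $\kappa(\mathbf x)\le b$ holds $D$-almost everywhere satisfies*

$$\ell_D(Q)\le(2e^\lambda-1)\Big[\ell_S(Q)+\frac{C_b}{\lambda m}\Big].$$

## 5 Tightness

### 5.1 A lower bound for every generative model

Take any prior $P_0(\mathbf h)$, likelihood $p$ and input distribution such that $\chi_0=\mathrm E_{\mathbf x}\,\chi_{P_0}(\mathbf x)<\infty$. Its *extension of order $k$* is defined as follows:

- The input is $(\mathbf x,j)$, where $j$ is independent and uniform on $\{1,\dots,k\}$.
- The hidden variable is $(\mathbf h,\mathbf s)$, where under the prior $\mathbf s$ is independent and uniform on $\{\pm1\}^k$.
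- The likelihood is $p(\mathbf x\mid\mathbf h)/k$.
- The label is an independent fair sign, and the only classifier outputs $s_j$.

The added bits give the learner something to tune. They leave the ratio $r$ unchanged, and with it the information between the input and the hidden variable.

**Theorem 5** *For every such model and every $\beta>0$, there is an extension with the following property. For all sufficiently large $m$, with probability at least $1/9$, some posterior has $\mathrm{KL}_h\le\beta$, has $\chi_Q(\mathbf x,j)=\chi_{P_0}(\mathbf x)$ at every input, and satisfies*

$$R_D(Q)-R_S(Q)\ge\frac16\sqrt{\frac{\chi_0\,\beta}{m}}.$$

For these posteriors $\chi_D=\chi_0$, and $\chi_S\to\chi_0$ almost surely. Taking $\beta$ large shows that the coefficient $\chi$ in Theorem 3 is optimal up to an absolute constant, whichever model is extended.

In particular, no function of the Shannon information can replace $\chi$. Let $\mathbf h$ be uniform on $M\ge3$ symbols, and let $\mathbf x$ reveal it with probability $1/\ln M$ and be an erasure otherwise. The Shannon information is one nat, whereas $\chi_0\ge M/\ln M$.

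### 5.2 True versus empirical information

Neither of the two means in Theorem 3 can be dropped.

**Proposition 1** *For every $m$, there is a learning problem in which every training set admits a posterior with $\mathrm{KL}_f=0$, $\mathrm{KL}_h\le1$, $R_D-R_S\ge0.9$ and $\chi_D\le2$. The same statement holds with $\chi_S\le2$ in place of $\chi_D\le2$.*

Together with Lemma 1 and inequality (5), this separates the two kinds of random time. A small mean stopping time on the training set certifies generalization. A small mean settling time on the training set does not.

### 5.3 Discussions

Theorem 3 takes the likelihood to be fixed. Learned generative parameters are covered if they are randomized and included in $\mathbf h$. For $\alpha=1$ they can also be included in $f$. The race then uses $p(\mathbf x\mid\mathbf h,f)$, Eq. (3) is averaged over $f$, and the proof is unchanged.

We do not certify the exact algorithm of Li et al. (2015). It uses point estimates of the generative parameters, tilts the hidden variable by the learned mean weight, and consults the label when sampling on labeled training examples. We have also not optimized the constants.

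## 6 Conclusions

Conditioning a learned hidden variable on the input multiplies its PAC-Bayes divergence by one plus the chi-squared information, and this coefficient cannot be improved beyond a constant. It arises as a count of posterior draws, just as the coefficient two for the disagreement does. The underlying inequality applies to any procedure that samples repeatedly from a learned distribution. Finding its best constant, and using Corollary 1 as a training objective, remain open.

## Appendix

We use the following standard facts.

**(F1)** *Change of measure.* For bounded $g$, $\ \mathrm E_Qg\le\mathrm{KL}(Q\,\|\,P)+\ln\mathrm E_Pe^g$.

**(F2)** *Loomis–Whitney inequality* (Finner 1992). Let $n\ge2$ and $g\ge0$, and let $\xi_{-i}$ denote $(\xi_1,\dots,\xi_n)$ with its $i$-th entry removed. Then

$$\int\prod_{i=1}^ng(\xi_{-i})\,dP^n\le\Big(\int g^{n-1}\,dP^{n-1}\Big)^{n/(n-1)}.$$

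**(F3)** *Mecke's formula* (Last and Penrose 2017, Theorem 4.1). For a Poisson process $\Pi$ with $\sigma$-finite intensity $\nu$, and for $g$ nonnegative or integrable,

$$\mathrm E\sum_{z\in\Pi}g(z,\Pi)=\int\mathrm E\,g(z,\Pi+z)\,\nu(dz),$$

where $\Pi+z$ is $\Pi$ with the point $z$ added.

**(F4)** If $M$ is Poisson with integer mean $m$, then $\Pr(M\le m)\ge1/2$ (Teicher 1955).

### Proof of Lemma 1

Write $r(\mathbf h)=r(\mathbf x,\mathbf h)$. The pairs $(t_i,\mathbf h_i)$ form a Poisson process with intensity $dt\,Q(d\mathbf h)$. Give each pair the score $t/r(\mathbf h)$, so that the leader has the smallest score so far. Since $\mathrm E_Qr=1$, the region with score below $u$ has intensity $u$. The finite scores thus form a unit-rate Poisson process. They have a unique minimum, and we let $J$ be its index.

Add a point $(t,\mathbf h)$ with $r(\mathbf h)>0$. It has the smallest score with probability $e^{-t/r(\mathbf h)}$. Conditionally on this event, the number of points arriving before $t$ is Poisson with mean at most $t$. By (F3), for every measurable $A$,

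$$\Pr(\mathbf h_J\in A)=\int_{A\cap\{r>0\}}\int_0^\infty e^{-t/r}\,dt\,dQ=\int_Ar\,dQ,$$

$$\mathrm E[J-1]\le\int_{\{r>0\}}\int_0^\infty t\,e^{-t/r}\,dt\,dQ=\mathrm E_Qr^2.\qquad\square$$

### Proof of Theorem 1

The plan is to construct random variables $V_n$ whose expectations do not increase with $n$, and such that $V_N$ controls all posteriors.

**Step 1: symmetrization.** For a function $g$ of $n-1$ draws, define a function of $n$ draws by $\bar g(\xi)=\frac1n\sum_ig(\xi_{-i})$. Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$. Set $a_0=0$ and

$$a_n(\xi,z)=\mathrm E_{\pi,\omega}\,\ell_n(\xi_{\pi(1)},\dots,\xi_{\pi(n)},\omega,z),\qquad c_n=a_n-\bar a_{n-1}.$$

Both $a_n$ and $\bar a_{n-1}$ lie in $[0,1]$. Conditioning on $\pi(n)$ shows that $c_n$ is the average of $\ell_n-\ell_{n-1}$ over $\pi$ and $\omega$. Since $\psi_n$ is concave and $Q^n$ is invariant under permutations,

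$$\mathrm E_D\,\psi_n(c_n)\ge\mathrm E_D\,\psi_n(\ell_n-\ell_{n-1}).\tag{6}$$

For a finite multiset $\Pi$ of examples, write $\Pi[g]=\sum_{z\in\Pi}g(z)$. Also write $D[g]=\int g\,dD$. Starting from $G_0=H_0=0$ and $V_0=1$, define

$$G_n=\bar G_{n-1}+mD[\psi_n(c_n)],\qquad H_n=\lambda\big(G_n-\Pi[a_n]\big),\qquad V_n(\Pi)=\Big(\int e^{nH_n}\,dP^n\Big)^{1/n}.$$

The function $G_n$ does not depend on $\Pi$, and none of these objects depends on $Q$. In Steps 2 and 3, $\Pi$ is a Poisson process with intensity $mD$.

**Step 2: adding a draw.** Fix $n\ge1$. For $t\in[0,1]$, put

$$H^t=(1-t)\bar H_{n-1}+tH_n,\qquad W_t=\Big(\int e^{nH^t}\,dP^n\Big)^{1/n}.$$

Then $W_1=V_n$. Since $e^{n\bar H_{n-1}(\xi)}=\prod_ie^{H_{n-1}(\xi_{-i})}$, fact (F2) gives $W_0\le V_{n-1}$ for $n\ge2$. For $n=1$, both sides equal one.

**Step 3: changing the loss.** Differentiation gives

$$\frac{dW_t}{dt}=\lambda\int w_\Pi(\xi)\,\big(mD[\psi_n(c_n)]-\Pi[c_n]\big)\,dP^n(\xi),\qquad w_\Pi(\xi)=e^{nH^t(\xi)}\,W_t^{1-n}.\tag{7}$$

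Adding an example $z$ to $\Pi$ lowers $H^t(\xi)$ by $\lambda\big((1-t)\bar a_{n-1}+ta_n\big)(\xi,z)$, which lies in $[0,\lambda]$. It therefore multiplies $e^{nH^t(\xi)}$ by a factor in $[e^{-\lambda n},1]$, and $W_t^{1-n}$ by a factor in $[1,e^{\lambda(n-1)}]$. Hence

$$e^{-\lambda n}w_\Pi(\xi)\le w_{\Pi+z}(\xi)\le e^{\lambda n}w_\Pi(\xi).$$

For either sign of $c_n$, this implies $c_n(\xi,z)\,w_{\Pi+z}(\xi)\ge\psi_n(c_n(\xi,z))\,w_\Pi(\xi)$. By (F3),

$$\mathrm E\big[w_\Pi(\xi)\,\Pi[c_n]\big]=m\int c_n(\xi,z)\,\mathrm E\,w_{\Pi+z}(\xi)\,D(dz)\ \ge\ mD[\psi_n(c_n)]\ \mathrm E\,w_\Pi(\xi).$$

So the expectation of (7) is at most zero. For fixed $n,m,\lambda$, every integrand is bounded by $A^{|\Pi|+1}$ for some constant $A$. This is integrable, which justifies exchanging the integrals. Integrating over $t$ and using Step 2 gives

$$\mathrm EV_n=\mathrm EW_1\le\mathrm EW_0\le\mathrm EV_{n-1}.$$

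By induction, $\mathrm EV_N(\Pi)\le1$.

**Step 4: fixed sample size.** Take an infinite sequence of independent examples. Let $S$ be its first $m$ terms and $\Pi$ its first $M$ terms, where $M$ is an independent Poisson variable with mean $m$. Adding examples cannot increase $V_N$, so $V_N(S)\le V_N(\Pi)$ when $M\le m$. Thus $\Pr(M\le m)\,\mathrm EV_N(S)\le1$, and (F4) gives $\mathrm EV_N(S)\le2$.

**Step 5: change of measure.** Apply (F1) to $NH_N$, $Q^N$ and $P^N$, with $S$ in place of $\Pi$, and divide by $N$:

$$\mathrm E_{Q^N}H_N\le\mathrm{KL}(Q\,\|\,P)+\ln V_N(S).$$

We have $\mathrm E_{Q^N}G_N=m\sum_{n\le N}\mathrm E_D\psi_n(c_n)$ and $\mathrm E_{Q^N}S[a_N]=m\,\mathrm E_S\ell_N$. With (6), this gives, for every $Q$,

$$\lambda m\Big(\mathrm E_D\sum_{n\le N}\psi_n(\ell_n-\ell_{n-1})-\mathrm E_S\ell_N\Big)\le\mathrm{KL}(Q\,\|\,P)+\ln V_N(S).\tag{8}$$

By Markov's inequality, $V_N(S)\le2/\delta$ with probability at least $1-\delta$. This proves the theorem for finite $N$.

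If $\ell_n$ is nondecreasing, the left side of (8) converges as $N\to\infty$, by monotone convergence. Fatou's lemma gives $\mathrm E\liminf_NV_N(S)\le2$. Take lower limits in (8) and apply Markov's inequality to $\liminf_NV_N(S)$. $\square$

### Proof of Theorem 2

(a) Let $\xi_n$ consist of $\alpha$ fresh classifiers and the block $\mathbf h_{(n-1)b+1},\dots,\mathbf h_{nb}$. Its law has divergence $\alpha\mathrm{KL}_f+b\,\mathrm{KL}_h$ from the corresponding product prior. Using only the classifiers in $\xi_1$, define $\ell'_0=0$ and

$$\ell'_n=\ell_{b2^j}\quad\text{for }2^j\le n<2^{j+1}.$$

This is a sequential classifier. Put $N=1/\lambda$, $\Delta_n=\ell'_n-\ell'_{n-1}$ and $k=\lfloor(K-1)/b\rfloor$. Then $\ell_{bn}=\ell_\infty$ whenever $n>k$.

Since $\Delta_1\in[0,1]$, we have $\psi_1(\Delta_1)\ge\Delta_1-\lambda$. For $n\ge2$, the increment $\Delta_n$ vanishes unless $n=2^j\le2k$. In every case $\psi_n(\Delta_n)\ge\Delta_n-(e^{\lambda n}-1)|\Delta_n|$.

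Let $u=\min\{1,2\lambda k\}$. Using $e^t-1\le t+\frac34t^2$ on $[0,1]$ and summing geometric series,

$$\sum_{j\ge1:\ 2^j\le\min\{N,2k\}}(e^{\lambda2^j}-1)\le2u+u^2\le3u.$$

Moreover, $|\ell'_N-\ell_\infty|\le\mathrm I(\lambda k\ge1)\le U$. Considering $\lambda k<1$ and $\lambda k\ge1$ separately shows that $3u+\mathrm I(\lambda k\ge1)\le6U$. Therefore

$$\sum_{n\le N}\psi_n(\Delta_n)\ge\ell_\infty-\lambda-6U,\qquad\ell'_N\le\ell_\infty+U.$$

Theorem 1 with confidence parameter $\delta/2$ gives one side of the claim. The same argument for the losses $1-\ell_n$, $n\ge1$, gives the other.

(b) Let $\lambda_0$ be the smallest integer power of two that is at least $3/(8\sqrt m)$. For all integers $s,i\ge0$ with $2^i\lambda_0\le1$, apply (a) with

$$b=2^s,\qquad\lambda=2^i\lambda_0,\qquad\delta_{s,i}=\frac{\delta\,2^{-i-1}}{(s+1)(s+2)}.$$

All these bounds hold together with probability at least $1-\delta$.

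Given $Q$ and $T$, put $B=\alpha\mathrm{KL}_f+T\,\mathrm{KL}_h+L(T)\ge1$ and $\varepsilon=\sqrt{B/m}$. We may assume $\varepsilon<1$. Choose $s$ and $i$ so that $T\le b<2T$ and $3\varepsilon/8\le\lambda<3\varepsilon/4$. Then $2^i<2\sqrt B$ and $s+2<\log_2(8T)$, so

$$\ln(4/\delta_{s,i})\le L(T)+\tfrac12\ln B\le L(T)+B/4.$$

The numerator in (a) is thus at most $9B/4$. Both means of $U$ are at most $\lambda T/b\le\lambda$. The gap is therefore at most $8\lambda+9\varepsilon^2/(4\lambda)$. This function of $\lambda$ is convex and equals $9\varepsilon$ at both ends of $[3\varepsilon/8,3\varepsilon/4]$. $\square$

### Proof of Theorem 3

Take $\omega=(t_i)_{i\ge1}$ and $\ell_n=\ell(f_1,\dots,f_\alpha,\mathbf h_{J_n},z)$. These functions do not depend on $Q$. By Lemma 1, $K\le J$, $\mathrm E_D\ell_\infty=\ell_D(Q)$ and $\mathrm E_S\ell_\infty=\ell_S(Q)$. Also $\mathrm E_D[K-1]\le\chi_D$ and $\mathrm E_S[K-1]\le\chi_S$. Since $\chi\ge1$, Theorem 2(b) applies with $T=\chi$. $\square$

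### Proof of Theorem 4

For (4), apply Theorem 1 with $N=\infty$ to $\ell_n=\ell\,\mathrm I(\tau\le n)$.

Inequality (5) is trivial if $\lambda\ge\ln2$. Otherwise let $\rho=2-e^\lambda\in(0,1)$, and set

$$\ell_n=1-\rho^{\min\{n,\tau\}}+\tfrac12\rho^\tau\ell\,\mathrm I(\tau\le n).$$

This is determined after $n$ draws, is nondecreasing, and lies in $[0,1]$. Put $\gamma=\rho e^{-\lambda}$. Since $e^{-\lambda}(1-\rho)=(1-\gamma)/2$,

$$\sum_{n\ge1}e^{-\lambda n}(\ell_n-\ell_{n-1})=\tfrac12(1-\gamma^\tau)+\tfrac12\gamma^\tau\ell\ \ge\ \tfrac12\ell.$$

On the other hand, $\lim_n\ell_n\le(1-\rho)\tau+\ell/2$, and $1-\rho=e^\lambda-1$. Apply Theorem 1 with $N=\infty$ and multiply by two. $\square$

### Proof of Corollary 1

Accept $\mathbf h_i$ with probability $p(\mathbf x\mid\mathbf h_i)/\bar p(\mathbf x)$, using independent uniform variables as $\omega$. Given $\mathbf x$, the index of the first accepted draw is geometric with mean $\kappa(\mathbf x)$. The accepted value is independent of that index and has law $Q(\mathbf h\mid\mathbf x)$.

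Form blocks as in the proof of Theorem 2, and let $\tau$ be the number of blocks used. Then $\mathrm E_S\tau\le1+\kappa_S/b$, and (5) gives the first claim.

If $\kappa(\mathbf x)\le b$, each block contains an accepted draw with probability $\theta\ge1-(1-1/b)^b\ge1/2$. Hence

$$\mathrm E[e^{-\lambda\tau}\mid z]=\frac{\theta}{e^\lambda-1+\theta}\ge\frac1{2e^\lambda-1}.$$

Given $z$, the loss is independent of $\tau$, so (4) gives the second claim. $\square$

### Proof of Theorem 5

Let $r$ be the ratio (2) for $P_0$. Put $\sigma(\mathbf h)^2=\mathrm E_{\mathbf x}\,r(\mathbf x,\mathbf h)^2$, so that $\mathrm E_{P_0}\sigma^2=\chi_0$. Set $c=\sqrt{\beta/(k\chi_0)}$ and $A=\{\mathbf h:c\,\sigma(\mathbf h)\le1\}$. Choose $k$ large enough that $\mathrm E_{P_0}[\sigma^2\mathrm I_A]\ge0.9\chi_0$. Given the training set, define

$$Z_j(\mathbf h)=\frac1m\sum_{i=1}^my_i\,\mathrm I(j_i=j)\,r(\mathbf x_i,\mathbf h),\qquad v_j=c\,\sigma\,\mathrm I_A\,\mathrm{sign}(Z_j).$$

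Under $Q$, draw $\mathbf h\sim P_0$, and then draw independent signs $s_j$ with means $v_j(\mathbf h)$. The marginal of $\mathbf h$ is unchanged, so $r$ is unchanged and $\chi_Q=\chi_{P_0}$. A sign with mean $v$ has divergence at most $v^2$ from a fair sign. Thus

$$\mathrm{KL}_h\le\sum_j\mathrm E_{P_0}v_j^2\le kc^2\chi_0=\beta.$$

We have $R_D=1/2$. The loss on the $i$-th training example is $\frac12\mathrm E_{P_0}\big[r(\mathbf x_i,\mathbf h)\big(1-y_iv_{j_i}(\mathbf h)\big)\big]$. The gap is therefore

$$\Gamma=R_D-R_S=\frac12\sum_j\mathrm E_{P_0}[v_jZ_j]=\frac c2\sum_j\mathrm E_{P_0}\big[\sigma\,\mathrm I_A|Z_j|\big]\ge0.$$

For each $\mathbf h\in A$, the central limit theorem shows that $\sqrt{mk}\,Z_j(\mathbf h)$ converges in law to $N(0,\sigma(\mathbf h)^2)$. Taking expectations over the training set and using Fatou's lemma,

$$\liminf_{m\to\infty}\sqrt m\,\mathrm E\Gamma\ge\frac{c\sqrt k}2\sqrt{\frac2\pi}\ \mathrm E_{P_0}[\sigma^2\mathrm I_A]\ge0.9\sqrt{\frac{\beta\chi_0}{2\pi}}>\frac13\sqrt{\beta\chi_0}.$$

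By Cauchy–Schwarz, $\Gamma^2\le\frac\beta4\sum_j\mathrm E_{P_0}Z_j^2$, and so $\mathrm E\Gamma^2\le\beta\chi_0/(4m)$. For large $m$, the Paley–Zygmund inequality now gives

$$\Pr\Big(\Gamma\ge\frac16\sqrt{\beta\chi_0/m}\Big)\ge\Pr\big(\Gamma\ge\tfrac12\mathrm E\Gamma\big)\ge\frac{(\mathrm E\Gamma)^2}{4\,\mathrm E\Gamma^2}\ge\frac19.\qquad\square$$

### Proof of Proposition 1

Let $\mathbf x$ be uniform on $\{1,\dots,M\}$ and let $y\equiv1$. Let $\mathbf h\in\{0,\dots,M\}$, with $P(0)=1/2$ and $P(k)=1/(2M)$ for $k\ge1$. Put $p(\mathbf x\mid k)=\mathrm I(\mathbf x=k)$ for $k\ge1$. Put $p(\mathbf x\mid0)=\eta$, with any remaining mass on a symbol that $D$ never produces. There is a single classifier. Let $X_S$ be the set of training inputs. All limits below are as $M\to\infty$ with $m$ fixed, and are uniform in $S$.

For the first statement, take $\eta=1/M$ and a classifier that is correct exactly when $\mathbf h\ne0$. Let $Q(k)=M^{-1/2}$ for $k\in X_S$, and put the remaining mass on $0$. Then $\mathrm{KL}_h\to\ln2$, $R_S\to0$ and $R_D\to1$. Off $X_S$ we have $\chi_Q(\mathbf x)=1/Q(0)$. On $X_S$, which has probability at most $m/M$, we have $\chi_Q(\mathbf x)\le\max\{\sqrt M,1/Q(0)\}$. Hence $\chi_D\to1$.

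For the second statement, take $\eta=1/M^2$ and a classifier that is correct exactly when $\mathbf h=0$. Let $Q$ be $P$ conditioned on $\mathbf h\notin X_S$. Then $\mathrm{KL}_h\to0$, $R_S=0$ and $\chi_S=1/Q(0)\le2$. Off $X_S$ we have $Q(0\mid\mathbf x)=1/(M+1)$, so $R_D\to1$. $\square$
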